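# A SHORT PROOF OF THE INFONCE ORACLE INEQUALITY VIA A GEOMETRIC SERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multimodal contrastive learning estimates pointwise mutual information (PMI) by minimizing the InfoNCE loss. A recent oracle inequality shows that this estimator has a fast rate in the total number of pairs, whatever the batch size. In this work, we give an elementary proof of that inequality under the same assumptions. We expand the reciprocal of the softmax denominator in a geometric series, which writes a loss difference as a mixture of sums of independent variables. The ordinary Bernstein calculation and one union bound over dyadic covers then give the result. No concentration theorem for nonlinear statistics, generic chaining, or peeling is needed. We also recover the rates for ReLU networks and CLIP-style dual encoders when PMI is Hölder smooth.

## 1 INTRODUCTION

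Methods such as CLIP (Radford et al., 2021) learn a similarity score between two modalities from the InfoNCE objective (Oord et al., 2018), whose population minimizer is PMI up to a constant. Each observation serves as a negative example for every other observation in its batch. Consequently, $n=NK$ pairs in batches of size $K$ give only $N$ independent batch losses, and $N$ may equal one.

Anonymous (2027, Theorem 4.2) proves that the estimation error nevertheless has a fast rate in $n$, uniformly in $K$. This oracle inequality is the main theorem of that paper and the source of its convergence rates. Its proof estimates the effect of replacing one or two pairs, invokes the inequality of Maurer (2019) for bounded interactions, applies the generic chaining theorem of Dirksen (2015), and peels the class by excess risk.

In this work, we show that the dependence can be removed by algebra. The $k$th term of a geometric expansion of a softmax mean is an average of expressions involving at most $k+1$ pairs. These expressions split into $k^2+k+1$ independent families. The weight of the term decays exponentially in $k$, so the total cost of splitting is a constant that does not involve $K$. Our contributions are as follows.

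- We prove a Bernstein inequality for InfoNCE increments directly from this expansion.
- We deduce the full oracle inequality from one union bound and a short calculation of the population risk. The critical radius needs only one entropy integral.
- We derive the network bounds and the Hölder rate of Anonymous (2027) from this form of the theorem.

## 2 Related work

**Statistical theory of contrastive learning.** Oko et al. (2025) and Lin & Mei (2025) obtain generalization terms of order $n^{-1/2}$ for in-batch InfoNCE. Li et al. (2026) study the approximation of PMI by inner-product scores. The closest work is Anonymous (2027), which contains the only earlier proof of the oracle inequality known to us. Apart from constants and the simpler radius, the statements proved here are due to that paper. Section 4.3 identifies the proof steps that we retain from it.

**Sums of dependent variables.** Averaging independent sums and applying Jensen's inequality is the method of Hoeffding (1963, Section 5). Janson (2004) develops it through colorings of dependency graphs. Waida et al. (2023) and Hieu & Ledent (2025) apply Hoeffding's method to contrastive losses built from U-statistics of a given order. A row of InfoNCE involves all $K$ pairs, so a direct application would lose a factor $K$.

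**Series expansions and chaining.** Geometric series are a known tool for unbiased estimation of reciprocal normalizing constants; see Lyne et al. (2015). We use one to make the Hoeffding–Janson method apply uniformly in $K$. Our chaining is the classical construction of Dudley (1967). Treating one cover separately and chaining only below its scale also has precedents, such as Cesa-Bianchi & Lugosi (2001).

## 3 Problem setup

### 3.1 InfoNCE loss and empirical minimizer

Let $P$ be the law of a pair $(X,Y)$ on $\mathcal X\times\mathcal Y$, and put $Q=P_X\otimes P_Y$. A score is a measurable function $s:\mathcal X\times\mathcal Y\to\mathbb R$. On a batch of $K\ge2$ independent pairs, write $s_{ij}=s(X_i,Y_j)$ and

$$
\ell_K(s)=\frac1{2K}\sum_{i=1}^K\left[\log\Big(\frac1K\sum_{j=1}^K e^{s_{ij}}\Big)+\log\Big(\frac1K\sum_{j=1}^K e^{s_{ji}}\Big)-2s_{ii}\right]. \tag{1}
$$

Set $L_K(s)=\mathbb E\,\ell_K(s)$. Let $\widehat L_K(s)$ be the average of (1) over $N\ge1$ independent batches, and let $n=NK$. Throughout, $\widehat s$ is a measurable minimizer of $\widehat L_K$ over a class $\mathcal S$.

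### 3.2 Pointwise mutual information and excess risk

Suppose that $P$ and $Q$ are equivalent. The PMI score, the excess risk, and the PMI error are

$$
s^\star=\log\frac{dP}{dQ},\qquad \mathcal E_K(s)=L_K(s)-L_K(s^\star),\qquad \mathrm{Err}_Q(s)=\mathrm{Var}_Q(s-s^\star).
$$

**Assumption 3.1** (Bounded scores). *For some $M\ge1$, every $s\in\mathcal S\cup\{s^\star\}$ satisfies $\|s\|_\infty\le M$.*

This is the assumption of Anonymous (2027), where $M$ is called $M_0$. We will control the centered process

$$
Z_s=\widehat L_K(s)-\widehat L_K(s^\star)-\mathcal E_K(s).
$$

The loss (1) ignores additive constants and is $2$-Lipschitz in the sup norm. Hence

$$
Z_{s^\star+c}=0\quad(c\in\mathbb R),\qquad |Z_s-Z_t|\le4\|s-t\|_\infty. \tag{2}
$$

## 4 Finite-sample guarantees for contrastive learning

We state the oracle inequality for a general class, specialize it to networks, and then compare the two proofs.

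### 4.1 Finite-sample estimation of pointwise mutual information

The first result relates excess risk to distance from PMI.

**Proposition 4.1.** *Under Assumption 3.1, with $C_1=48Me^M$, every $K\ge2$ and $s\in\mathcal S$ satisfy*

$$
C_1^{-1}\,\mathrm{Err}_Q(s)\le\mathcal E_K(s)\le 2e^{4M}\inf_{c\in\mathbb R}\|s-s^\star-c\|_\infty^2 .
$$

Appendix A proves both bounds from one identity.

Let $\mathcal H(\epsilon)$ be the logarithm of the least number of sup-norm balls of radius $\epsilon$ that cover $\mathcal S$. Their centers may be any scores. For $\eta\in(0,1)$, put

$$
u=\log(e/\eta),\qquad J(\rho)=\int_0^\rho\sqrt{\mathcal H(\epsilon)}\,d\epsilon .
$$

With $C_\star=504Me^{7M}$, define the envelope and the critical radius by

$$
\mathfrak R_n(\rho)=\min\left\{8M,\ C_\star\frac{J(\rho)+\rho\sqrt u}{\sqrt n}\right\},\qquad
\delta_n=\inf\{\rho>0:\mathfrak R_n(\rho)\le\rho^2/16\}. \tag{3}
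$$

**Theorem 4.2.** *Under Assumption 3.1, for all $\eta\in(0,1)$, $K\ge2$ and $N\ge1$, with probability at least $1-\eta$,*

$$
\mathcal E_K(\widehat s)\le\frac53\inf_{s\in\mathcal S}\mathcal E_K(s)+\frac{\delta_n^2}6,\qquad
\mathrm{Err}_Q(\widehat s)\le 2C_1\Big\{\inf_{s\in\mathcal S}\mathcal E_K(s)+\delta_n^2\Big\}. \tag{4}
$$

*If $\mathcal S$ contains $s^\star+c$ for some $c\in\mathbb R$, then with the same probability*

$$
\mathcal E_K(\widehat s)\le\frac{\delta_n^2}{12},\qquad \mathrm{Err}_Q(\widehat s)\le C_1\delta_n^2. \tag{5}
$$

The proof is in Appendix B. Section 4.3 checks that (4) and (5) imply the same bounds with the original critical radius.

### 4.2 ReLU networks and rates for Hölder-smooth PMI

Take $\mathcal X=[0,1]^{d_X}$, $\mathcal Y=[0,1]^{d_Y}$ and $d=d_X+d_Y$. Consider ReLU networks with at most $L$ affine layers, width at most $W$ (including input and output), and at most $S\ge\max\{W,L\}$ nonzero parameters, each of magnitude at most $B\ge1$. Put $V=\min\{S,W^2L\}$ and $\Lambda=(W+1)^LB^L$.

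**Joint-input ReLU scores.** Here $\mathcal S$ consists of the scalar networks on $(x,y)$ that are bounded by $M$. Set $\Gamma=\Lambda$.

**CLIP-style scores.** Here $\mathcal S$ consists of the scores $\langle f(x),g(y)\rangle/\tau$ that are bounded by $M$, where $f,g$ are networks with $p$ outputs and $\tau>0$. Set $\Gamma=1+p\Lambda^2/\tau$.

**Corollary 4.3.** *Under Assumption 3.1, for either class and all $\eta\in(0,1)$, $K\ge2$ and $N\ge1$, with probability at least $1-\eta$,*

$$
\mathrm{Err}_Q(\widehat s)\le C\left\{\inf_{s\in\mathcal S,\,c\in\mathbb R}\|s-s^\star-c\|_\infty^2+\frac{V\log(en\Gamma)+\log(1/\eta)}n\right\},
$$

*where $C$ depends only on $M$.*

**Hölder-smooth PMI.** For $\alpha>0$, let $r=\lceil\alpha\rceil-1$. The norm $\|h\|_{C^\alpha}$ is the sum of the sup norms of the derivatives of order at most $r$ and the $(\alpha-r)$-Hölder seminorms of those of order $r$.

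**Theorem 4.4.** *Suppose $\|s^\star\|_{C^\alpha}\le R$, and take $M=R+1$. For either class and all sufficiently large $n$, there are network sizes such that, for all $\eta\in(0,1)$ and all factorizations $n=NK$ with $K\ge2$, with probability at least $1-\eta$,*

$$
\mathrm{Err}_Q(\widehat s)\le C\left(\frac{\log^3(en)}n\right)^{\frac{2\alpha}{2\alpha+d}}+C\,\frac{\log(1/\eta)}n .
$$

*Here $C$ depends only on $\alpha,d_X,d_Y,R$ and, for CLIP-style scores, $\tau$.*

These are Corollaries 4.3 and 4.4 and Theorem 4.5 of Anonymous (2027), whose Theorem 4.6 shows that the exponent is minimax optimal. Appendix C derives them from Theorem 4.2.

### 4.3 Comparison with related work: weak interactions versus independent sums

**The statements.** Anonymous (2027, equations (35)–(37)) defines the critical radius by the fixed-point condition in (3), with a different envelope. That envelope is $8M$ for $\rho>\sqrt{4M}$, and otherwise is $\min\{8M,2\inf_{\epsilon_0}F_n(\rho,\epsilon_0)\}$, where

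$$
\begin{aligned}
F_n(\rho,\epsilon_0)=C_4\bigg\{&\frac1{\sqrt n}\int_0^{2a\rho}\sqrt{\mathcal H(\epsilon/2)}\,d\epsilon+a\rho\sqrt{\frac{t_\rho}n}\\
&+\frac1n\int_{\epsilon_0}^{4M}\mathcal H(\epsilon/4)\,d\epsilon+\frac{\epsilon_0\mathcal H(\epsilon_0/2)+t_\rho}n\bigg\}+4\epsilon_0 .
\end{aligned}
$$

Here $0\le\epsilon_0\le M$, $a^2=4(4M+2)e^{2M}$, and $t_\rho=u+\log(1+\lceil\log_2(\sqrt{4M}/\rho)\rceil)$. Since $a\ge2$ and $t_\rho\ge u$, the first line alone gives

$$
2F_n(\rho,\epsilon_0)\ge4C_4\frac{J(\rho)+\rho\sqrt u}{\sqrt n}.
$$

Our envelope, and therefore our radius, is thus no larger than the original once $C_4\ge126Me^{7M}$. In that paper $C_4$ is an unspecified, sufficiently large constant depending on $M$, so Theorem 4.2 gives the original theorem in full. Nothing is lost in the dependence on $M$ either: the derivation of $C_4$ there already absorbs a universal multiple of $800Me^{7M}$ (Proposition B.9, Step 3).

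**The proofs.** Each of the three stages is replaced by a direct calculation.

| Stage | Anonymous (2027) | This work |
|---|---|---|
| Population risk | Self-concordance and a comparison of finite-batch and infinite-batch curvature | One identity and a scalar inequality |
| Loss increments | First and second replacement bounds, then Maurer's entropy-method estimate | A geometric series and greedy coloring |
| Uniform bound | Generic chaining in two metrics, truncation, and peeling | One union bound over sup-norm covers |

The last stage is shorter because a sup-norm cover at the critical radius already places each score within that radius of a center. Only the increment from $s^\star$ to the center needs a variance bound.

We retain from Anonymous (2027) the use of symmetry among candidates, the interpolation formula for a loss difference (equation (27) there), the form of the increment bound, and the standard closing argument from empirical optimality. The approximation in Appendix C.2 also follows that paper.

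## 5 Discussion

The expansion has an interpretation through rejection sampling. To sample from a softmax row, propose a uniform index $j$ and accept it with probability $e^{s_{ij}-M}\ge e^{-2M}$. The number of proposals has a geometric tail for every $K$. A softmax mean is therefore an average of computations that typically inspect few observations, however large the batch is. This explains why $n$ determines the rate. Our constants, like the earlier ones, are exponential in $M$, and we have not tried to optimize them.

## REFERENCES

Anonymous. Statistical guarantees for multimodal contrastive learning via pointwise mutual information estimation. Submission to *ICLR*, 2027.

Nicolò Cesa-Bianchi and Gábor Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning*, 43:247–264, 2001.

Sjoerd Dirksen. Tail bounds via generic chaining. *Electronic Journal of Probability*, 20(53):1–29, 2015.

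Richard M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1(3):290–330, 1967.

Nong Minh Hieu and Antoine Ledent. Generalization analysis for supervised contrastive representation learning under non-IID settings. In *ICML*, 2025.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Svante Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24(3):234–248, 2004.

Yuanfan Li, Zihan Zhang, Yiming Ying, and Ding-Xuan Zhou. Approximation in contrastive representation learning. arXiv:2610.15388, 2026.

Licong Lin and Song Mei. A statistical theory of contrastive learning via approximate sufficient statistics. In *NeurIPS*, 2025.

Anne-Marie Lyne, Mark Girolami, Yves Atchadé, Heiko Strathmann, and Daniel Simpson. On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statistical Science*, 30(4):443–467, 2015.

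Andreas Maurer. A Bernstein-type inequality for functions of bounded interaction. *Bernoulli*, 25(2):1451–1471, 2019.

Kazusato Oko, Licong Lin, Yuhang Cai, and Song Mei. A statistical theory of contrastive pre-training and multimodal generative AI. arXiv:2501.04641, 2025.

Aaron van den Oord, Yazhe Li, and Oriol Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

Alec Radford et al. Learning transferable visual models from natural language supervision. In *ICML*, 2021.

Johannes Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*, 48(4):1875–1897, 2020.

Hiroki Waida, Yuichiro Wada, Léo Andéol, Takumi Nakagawa, Yuhui Zhang, and Takafumi Kanamori. Towards understanding the mechanism of contrastive learning via similarity structure: A theoretical analysis. arXiv:2304.00395, 2023.

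## A Properties of the population InfoNCE loss

To prove Proposition 4.1, we use the function $\varphi(z)=e^z-1-z$, which satisfies

$$
\frac{z^2}{2+|z|}\le\varphi(z)\le\frac{e^{|z|}z^2}2. \tag{6}
$$

Taylor's formula gives the upper bound, and the lower bound for $z\ge0$. For $z=-x<0$, the lower bound says that $(2+x)e^{-x}+x-2\ge0$. This function vanishes at zero and has derivative $1-(1+x)e^{-x}\ge0$.

*Proof of Proposition 4.1.* Put $\Delta=s-s^\star$. In the first row of a batch, write

$$
r_j=e^{s^\star(X_1,Y_j)},\qquad \Delta_j=\Delta(X_1,Y_j),\qquad m=\log\frac{\sum_jr_je^{\Delta_j}}{\sum_jr_j}.
$$

The rows are identically distributed, as are the columns. Thus (1) gives $\mathcal E_K(s)=(\mathcal E^{\rm row}+\mathcal E^{\rm col})/2$, where $\mathcal E^{\rm row}=\mathbb E(m-\Delta_1)$ and $\mathcal E^{\rm col}$ is obtained by exchanging the modalities.

Let $\mathbb E_0$ denote expectation under $P_X\otimes P_Y^{\otimes K}$. The law of $(X_1,Y_1,\dots,Y_K)$ has density $r_1$ with respect to this measure. Since $m$ is symmetric in $Y_1,\dots,Y_K$,

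$$
\mathbb Ee^{\Delta_1-m}=\mathbb E_0\Big[\frac1K\sum_jr_je^{\Delta_j-m}\Big]=\mathbb E_0\Big[\frac1K\sum_jr_j\Big]=1.
$$

Therefore

$$
\mathcal E^{\rm row}=\mathbb E\,\varphi(\Delta_1-m). \tag{7}
$$

The number $m$ lies between the smallest and largest $\Delta_j$. Hence $|\Delta_1-m|\le\min\{4M,2\|\Delta-c\|_\infty\}$ for every $c$. The upper bound follows from (6), (7), and their column version.

For the lower bound, use $r_1\ge e^{-M}$ and $2+4M\le6M$:

$$
\mathcal E^{\rm row}\ge\frac{\mathbb E_0(\Delta_1-m)^2}{6Me^M}\ge\frac{\mathbb E_0(\Delta_1-\Delta_2)^2}{24Me^M}.
$$

The last step uses $(\Delta_1-\Delta_2)^2\le2(\Delta_1-m)^2+2(\Delta_2-m)^2$ and symmetry. The same estimate holds for columns. For independent $(X,Y),(X',Y')\sim Q$, we conclude that

$$
\begin{aligned}
\mathrm{Err}_Q(s)&=\tfrac12\mathbb E\{\Delta(X,Y)-\Delta(X',Y')\}^2\\
&\le\mathbb E\{\Delta(X,Y)-\Delta(X,Y')\}^2+\mathbb E\{\Delta(X,Y')-\Delta(X',Y')\}^2\\
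&\le24Me^M(\mathcal E^{\rm row}+\mathcal E^{\rm col})=C_1\mathcal E_K(s).\qquad\square
\end{aligned}
$$

## B Concentration and the oracle inequality

We first bound a single increment, then all scores at once, and finally prove Theorem 4.2. Assumption 3.1 is in force, and $A=3e^{6M}$.

### B.1 Concentration of loss increments

**Proposition B.1.** *Let $s,t$ be any scores bounded by $M$, and let $D=s-t-c$ with $c\in\mathbb R$. Put $b=\|D\|_\infty$ and $\sigma=\max\{\|D\|_{L^2(P)},\|D\|_{L^2(Q)}\}$. For every $v>0$, with probability at least $1-2e^{-v}$,*

$$
|Z_s-Z_t|\le A\Big(2\sigma\sqrt{\frac vn}+\frac{bv}n\Big)\qquad\text{and}\qquad |Z_s-Z_t|\le3Ab\sqrt{\frac vn}. \tag{8}
$$

*Proof.* We may assume $b>0$. Let $\mathcal C$ be the set of random variables $U$ such that

$$
\mathbb Ee^{\lambda U}\le e^{n\lambda^2\sigma^2}\qquad\text{for all }|\lambda|\le1/b.
$$

This set contains zero. By Jensen's inequality, it is closed under averages, including countable and integral averages, whatever the dependence among the variables averaged.

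The set $\mathcal C$ also contains $\sum_i(\xi_i-\mathbb E\xi_i)$ for any family of at most $n$ independent variables with $|\xi_i|\le b$ and $\mathbb E\xi_i^2\le\sigma^2$. Indeed, $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{\lambda\xi_i}\le\exp(\lambda\mathbb E\xi_i+\lambda^2\sigma^2)$. We will show that $n(Z_s-Z_t)\in A\mathcal C$.

*Step 1: interpolation.* Index each batch by $\mathbb Z_K$, the integers modulo $K$. For $\theta\in[0,1]$, let $w=e^{t+\theta(s-t)-M}$, and define

$$
\mu_i=\frac{\sum_jw_{ij}D_{ij}}{\sum_jw_{ij}},\qquad G_\theta=\sum_{\text{batches}}\ \sum_i(\mu_i-D_{ii}).
$$

Let $G'_\theta$ be the same expression for columns. When we differentiate (1) along $t+\theta(s-t)$, the constant $c$ cancels, and we obtain

$$
n\{\widehat L_K(s)-\widehat L_K(t)\}=\int_0^1\frac{G_\theta+G'_\theta}2\,d\theta.
$$

By averaging and by the symmetry between the modalities, it suffices to show that $G_\theta-\mathbb EG_\theta\in A\mathcal C$ for each $\theta$.

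*Step 2: the geometric series.* Put $q=1-e^{-2M}$, so that $0\le1-w\le q<1$. Expand the reciprocal of $K^{-1}\sum_jw_{ij}$, multiply out, and write each summation index as a shift of $i$:

$$
\mu_i=\Big(\frac1K\sum_jw_{ij}D_{ij}\Big)\sum_{k\ge1}\Big(\frac1K\sum_j(1-w_{ij})\Big)^{k-1}
=\sum_{k\ge1}\frac{q^{k-1}}{K^k}\sum_{a\in\mathbb Z_K^k}\xi_{i,a}, \tag{9}
$$

where

$$
\xi_{i,a}=D_{i,i+a_1}\,w_{i,i+a_1}\prod_{l=2}^k\frac{1-w_{i,i+a_l}}q .
$$

We have $|\xi_{i,a}|\le|D(X_i,Y_{i+a_1})|$, and this pair has law $P$ or $Q$. Thus $|\xi_{i,a}|\le b$ and $\mathbb E\xi_{i,a}^2\le\sigma^2$. In particular, (9) converges uniformly and may be centered term by term.

*Step 3: coloring.* Fix $k$ and $a$, and set $a_0=0$. The shifts need not be distinct. The variable $\xi_{i,a}$ depends only on the pairs indexed by $I_i=\{i+a_0,\dots,i+a_k\}$. If $I_i$ meets $I_{i'}$ and $i'\ne i$, then $i'-i=a_l-a_{l'}$ for some $l\ne l'$. So each $I_i$ meets at most $k(k+1)$ of the others.

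Color the indices greedily with $k^2+k+1$ colors so that indices of the same color have disjoint sets $I_i$. Use this coloring in every batch. The variables $\xi_{i,a}$ of one color, collected over all batches, are independent and number at most $n$. Adding the colors gives

$$
\sum_{\text{batches}}\ \sum_i(\xi_{i,a}-\mathbb E\xi_{i,a})\in(k^2+k+1)\,\mathcal C.
$$

The $n$ diagonal terms $-D_{ii}$ are independent as well, so their centered sum lies in $\mathcal C$. Now average over $a$ and sum over $k$ in (9). The total coefficient is

$$
1+\sum_{k\ge1}(k^2+k+1)q^{k-1}=1+\frac2{(1-q)^3}+\frac1{1-q}\le A.
$$

Hence $G_\theta-\mathbb EG_\theta\in A\mathcal C$, as required.

*Step 4: the tail bound.* For $U\in\mathcal C$ and $0<\lambda\le1/b$, Markov's inequality gives $\mathbb P(|U|>n\lambda\sigma^2+v/\lambda)\le2e^{-v}$. The choice $1/\lambda=b+\sigma\sqrt{n/v}$ proves the first bound in (8). If $v\le n$, the second follows from $\sigma\le b$. If $v>n$, it follows from the deterministic bound $|Z_s-Z_t|=|Z_s-Z_{t+c}|\le4b$. $\square$

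### B.2 Chaining below a fixed radius

**Proposition B.2.** *Let $\rho>0$ satisfy $\mathfrak R_n(\rho)\le\rho^2/16$. With probability at least $1-\eta$, every $s\in\mathcal S$ satisfies*

$$
|Z_s|\le\mathfrak R_n(\rho)\max\Big\{1,\frac{\sqrt{\mathcal E_K(s)}}\rho\Big\}\le\frac{\mathcal E_K(s)+\rho^2}{16}. \tag{10}
$$

*Proof.* The second inequality follows from the hypothesis. If $\mathfrak R_n(\rho)=8M$, the first follows from (2). We may therefore assume that the minimum in (3) is its second entry. Then $J(\rho)$ and all covering numbers are finite. For $j\ge0$, set

$$
\epsilon_j=2^{-j}\rho,\qquad v_j=2\mathcal H(\epsilon_j)+(j+2)u,\qquad \gamma=\frac{4\{J(\rho)+\rho\sqrt u\}}{\rho\sqrt n}.
$$

Monotonicity gives $\epsilon_j\sqrt{\mathcal H(\epsilon_j)}\le2\int_{\epsilon_{j+1}}^{\epsilon_j}\sqrt{\mathcal H}$, and Cauchy–Schwarz gives $\sum_j2^{-j}\sqrt{j+2}\le\sqrt{12}$. Consequently,

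$$
\sum_{j\ge0}\epsilon_j\sqrt{v_j/n}\le\rho\gamma,\qquad\text{and in particular}\qquad\sqrt{v_0/n}\le\gamma. \tag{11}
$$

Let $T_j$ be the centers of a minimal $\epsilon_j$-cover of $\mathcal S$. Clipping them to $[-M,M]$ preserves the cover. We apply Proposition B.1 in two ways.

- For $t\in T_0$, compare $t$ with $s^\star$, taking $c=\int(t-s^\star)\,dQ$ and $v=v_0$. Here $b\le4M$ and $\sigma^2\le e^M\mathrm{Err}_Q(t)$, so the first bound in (8) gives
$$|Z_t|\le A\gamma\big\{2e^{M/2}\sqrt{\mathrm{Err}_Q(t)}+4M\gamma\big\}.$$
- For $j\ge1$ and $(t,t')\in T_j\times T_{j-1}$ with $\|t-t'\|_\infty\le3\epsilon_j$, take $c=0$ and $v=v_j$. The second bound in (8) gives
$$|Z_t-Z_{t'}|\le9A\epsilon_j\sqrt{v_j/n}.$$

Level $j$ contains at most $e^{2\mathcal H(\epsilon_j)}$ of these inequalities. They all hold outside an event of probability at most $2\sum_{j\ge0}(\eta/e)^{j+2}\le\eta$.

Suppose they hold, and fix $s\in\mathcal S$. Choose $t_j\in T_j$ within $\epsilon_j$ of $s$. By (2), $Z_s=Z_{t_0}+\sum_{j\ge1}(Z_{t_j}-Z_{t_{j-1}})$. The triangle inequality and Proposition 4.1 give $\sqrt{\mathrm{Err}_Q(t_0)}\le\sqrt{C_1\mathcal E_K(s)}+\rho$. Using (11), we obtain

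$$
|Z_s|\le A\gamma\Big\{2e^{M/2}\big(\sqrt{C_1\mathcal E_K(s)}+\rho\big)+4M\gamma+9\rho\Big\}
\le C_2\gamma\big\{\sqrt{\mathcal E_K(s)}+\rho+\gamma\big\},
$$

where $C_2=14Me^MA=C_\star/12$. Finally, $\mathfrak R_n(\rho)=3C_2\rho\gamma\le\rho^2/16$ implies $\gamma\le\rho$. The last display is thus at most $3C_2\gamma\max\{\rho,\sqrt{\mathcal E_K(s)}\}$, which proves (10). $\square$

### B.3 Proof of Theorem 4.2

*Proof.* Take any $\rho>0$ with $\mathfrak R_n(\rho)\le\rho^2/16$. Such radii exist because $\mathfrak R_n\le8M$. On the event (10), empirical optimality gives, for every $s\in\mathcal S$,

$$
\mathcal E_K(\widehat s)\le\mathcal E_K(s)+Z_s-Z_{\widehat s}\le\frac{17}{16}\mathcal E_K(s)+\frac1{16}\mathcal E_K(\widehat s)+\frac{\rho^2}8 .
$$

Thus, with probability at least $1-\eta$,

$$
\mathcal E_K(\widehat s)\le\frac{17}{15}\inf_{s\in\mathcal S}\mathcal E_K(s)+\frac{2\rho^2}{15}.
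$$

If $s^\star+c\in\mathcal S$, choose this score as $s$. Then $\mathcal E_K(s)=Z_s=0$, and the same calculation gives $\mathcal E_K(\widehat s)\le\rho^2/15$.

Now take a nonincreasing sequence of such radii with limit $\delta_n$. By continuity of probability from above, both bounds hold with $\delta_n$ in place of $\rho$. Their constants are smaller than those in (4) and (5). Proposition 4.1 gives the bounds on $\mathrm{Err}_Q(\widehat s)$. $\square$

## C ReLU networks and Hölder rates

This appendix proves the applications in Section 4.2. The proof of the oracle inequality does not use it.

### C.1 ReLU score classes

*Proof of Corollary 4.3.* Since $\mathrm{Err}_Q\le4M^2$, we may assume $V\le n$. By induction, the outputs of layer $l$ are bounded by $((W+1)B)^l$. If every parameter moves by at most $\zeta B$ within $[-B,B]$, the largest change $e_l$ in these outputs satisfies $e_0=0$ and

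$$
e_l\le WBe_{l-1}+\zeta((W+1)B)^l .
$$

Each network output therefore changes by at most $L\Lambda\zeta$, and a score of either type changes by at most $2L\Gamma\zeta$.

For $0<\epsilon\le1$, take $\zeta=\epsilon/(2L\Gamma)$ and round all parameters toward zero to multiples of $\zeta B$. This gives an $\epsilon$-cover. There are at most $L^2$ choices of depths. After padding hidden layers to width $W$, there are at most $4W^2L$ parameter positions, of which at most $4V$ are nonzero. Each has at most $5L\Gamma/\epsilon$ possible values. Since $W,L\le V$,

$$
\mathcal H(\epsilon)\le2\log L+4V\log(20W^2L^2\Gamma/\epsilon)\le CV\log(eV\Gamma/\epsilon).
$$

The ratio $J(\rho)/\rho$ is nonincreasing. For $\rho\ge1/n$, Cauchy–Schwarz and $V\le n$ therefore give

$$
\{J(\rho)/\rho\}^2\le n\int_0^{1/n}\mathcal H(\epsilon)\,d\epsilon\le C'V\log(en\Gamma).
$$

Hence $\rho=16C_\star\{\sqrt{C'V\log(en\Gamma)}+\sqrt u\}/\sqrt n$ satisfies the fixed-point condition in (3), and $\delta_n\le\rho$. Theorem 4.2 and the upper bound in Proposition 4.1 finish the proof. $\square$

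### C.2 Hölder approximation and proof of Theorem 4.4

We use the local Taylor construction of Schmidt-Hieber (2020), separated into two encoders as in Anonymous (2027). It requires one published result.

**Fact C.1** (Schmidt-Hieber, 2020, Lemma A.3). *For $k\ge2$ and $0<\epsilon<1/2$, the product of $k$ numbers in $[0,1]$ can be approximated uniformly within $\epsilon$ by a ReLU network of width at most $6k$ and depth at most $C_k\log(1/\epsilon)$, with all parameters bounded by one.*

*Proof of Theorem 4.4.* Let $m$ be a large integer. For $a\in\{0,\dots,m\}^d$, put $\phi_a(z)=\prod_{l=1}^d(1-|mz_l-a_l|)_+$, and let $P_a$ be the Taylor polynomial of $s^\star$ of degree $r$ at $a/m$. The $\phi_a$ form a partition of unity, and each is supported within sup-distance $1/m$ of $a/m$. Taylor's theorem gives $\|s^\star-\sum_a\phi_aP_a\|_\infty\le Cm^{-\alpha}$. Expanding in monomials,

$$
\sum_a\phi_a(x,y)P_a(x,y)=\sum_{i,j}c_{ij}f_i(x)g_j(y),\qquad|c_{ij}|\le C,
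$$

with $O(m^{d_X})$ indices $i$ and $O(m^{d_Y})$ indices $j$. Each $f_i$ and $g_j$ is a product of a bounded number of coordinates and univariate hat functions. These factors take values in $[0,1]$ and are computed exactly by networks of constant size with parameters $O(m)$. We add factors equal to one so that all products have the same length.

For a joint-input score, approximate each product $f_ig_j$ within $m^{-\alpha-d}$ by Fact C.1, and form the sum in the last layer. For a CLIP-style score, approximate $f_i$ and $g_j$ to that accuracy by $\widetilde f_i$ and $\widetilde g_j$, and use the encoders $(\widetilde f_i)_i$ and $(\tau\sum_jc_{ij}\widetilde g_j)_i$. In both cases the uniform error is at most $Cm^{-\alpha}$, and we may take

$$
L\le C\log m,\qquad p,W\le Cm^d,\qquad S\le Cm^d\log m,\qquad B\le Cm.
$$

For large $m$, the approximating score is bounded by $R+1=M$, so it belongs to $\mathcal S$. Also $V\le Cm^d\log m$ and $\log\Gamma\le C\log^2m$. For $m\le n$, Corollary 4.3 gives

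$$
\mathrm{Err}_Q(\widehat s)\le C\left\{m^{-2\alpha}+\frac{m^d\log^3(en)+\log(1/\eta)}n\right\}
$$

with probability at least $1-\eta$. Taking $m=\lfloor(n/\log^3(en))^{1/(2\alpha+d)}\rfloor$ proves the theorem. $\square$
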